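\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1.1in]{geometry}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bP}{\mathsf{P}}
\newcommand{\bK}{\mathsf{K}}
\newcommand{\bQ}{\mathsf{Q}}
\newcommand{\bE}{\mathsf{E}}
\newcommand{\Cmax}{\mathcal{C}_{\max}}
\newcommand{\Csum}{\mathcal{C}_{\mathrm{sum}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{Minimax Relaxation Times of Informed MCMC Samplers\\ on Discrete Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
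\maketitle

\begin{abstract}
Informed Metropolis-Hastings algorithms are widely used for Bayesian model selection. Suppose that each state has at most $M$ neighbors, and that each state except the mode has a neighbor at least $R$ times as probable. Chang and Zhou obtained a dimension-free relaxation time for $R>M^2$ and left the regime $M<R<M^2$ open. We determine the best possible relaxation time for all $M$ and $R$. Among all lazy chains that move between neighbors and preserve the target, the minimax value is exactly $2(R+M-1)/(\sqrt R-\sqrt{M-1})^2$ if $R>M-1$, and it is infinite otherwise. It is attained by a proposal that mixes an informed move with a uniform one, even if $R$ only bounds from below the sum of the probability ratios of the more probable neighbors. For the usual proposals, which weight a neighbor by a function of its probability ratio, the minimax order is $1+M/\sqrt R$ when $R\ge 2M$. We also find the sharp leading constant of the mixing time, and we treat multimodal targets without a boundary condition.
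\end{abstract}

\noindent\textit{Keywords:} {\small Drift condition; Fastest mixing Markov chain; Informed Metropolis-Hastings; Minimax bound; Mixing time; Model selection; Spectral gap}

\section{Introduction}

\subsection{Convergence of informed samplers}\label{sec:background}
The posterior distribution $\pi$ of a model selection problem lives on a large finite set $\cX$. It is usually explored by a Metropolis-Hastings (MH) algorithm that moves from $x$ to a state in a neighborhood $\cN(x)$ of size at most $M$. In variable selection \citep{yang} and structure learning \citep{zc}, high-dimensional theory shows that every state except the mode has a neighbor that is at least $R$ times as probable, with $R>M$. Random walk MH then has relaxation time $O(M)$, provided that $R/M$ stays away from $1$ \citep{zs}.

Informed proposals aim to remove the factor $M$. \citet{zanella} introduced the \emph{pointwise} informed proposals
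\begin{equation}\label{eq:Kh}
\bK_h(x,y)=\frac{h(\pi(y)/\pi(x))}{Z_h(x)},\qquad y\in\cN(x),
\end{equation}
where $h\colon(0,\infty)\to(0,\infty)$ and $Z_h(x)$ is the normalizing constant. We write $\bP_h$ for the resulting MH chain. \citet{lit} showed that thresholding $h$ gives dimension-free mixing for variable selection. \citet{cz} extended this to arbitrary finite spaces, using the clipped weight
\[
h(u)=\mathrm{clip}(u,\ell,L)=\min\{\max\{u,\ell\},L\}.
\]
Their main result (Theorem 2 there) states that if $\ell=M$ and $M^2<L\le R$, the lazy chain has relaxation time at most $8(1-M/\sqrt L)^{-3}$. They asked whether informed samplers have any guarantee when $M<R<M^2$.

Two related results allow $R<M^2$. \citet{mtm} proved that multiple-try Metropolis with $N$ trials gains a factor $N$ over the random walk, under a rate condition that forces $N=o(M)$. \citet{zs} bounded the spectral gap of a continuous-time chain associated with informed importance tempering, a sampler that does not preserve $\pi$ and returns weighted draws. Neither gives a $\pi$-invariant discrete-time chain with bounded relaxation time. To our knowledge, the theorem of \citet{cz} is the best general result of that kind.

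\subsection{Main contributions of this work}
Our first contribution is to lower the threshold from $M^2$ to $M-1$ and to obtain the optimal constant. We study an MH algorithm that proposes a more probable neighbor with a fixed probability, and otherwise picks a neighbor without regard to $\pi$. Its relaxation time is bounded as soon as $R/(M-1)$ is bounded away from $1$ (Theorem~\ref{th:mix}). The hypothesis can be weakened further: the gain $R$ may be shared among many neighbors, each of which is better only by a constant factor. With the right mixture weight, our bound equals the minimax value over all chains on the neighborhood graph, and a greedy version also attains the best leading constant of the mixing time (Theorems~\ref{th:drift} and~\ref{th:lower}).

Our second contribution is to answer the open question within the class~\eqref{eq:Kh}. We determine the minimax relaxation time of this class up to an absolute constant, for all $R>M-1$ (Theorems~\ref{th:clip} and~\ref{th:point}). For $R\ge2M$ it has order $1+M/\sqrt R$, and it is attained by a clipped weight with $\ell$ of order $\sqrt R$. So pointwise proposals beat the random walk in the open regime, but no choice of $h$ is dimension-free when $R=o(M^2)$.

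Third, most of our upper bounds come from one $L^q$ estimate for the chain killed at the mode. It removes the restriction on $\min_x\pi(x)$ from Theorem 3 of \citet{cz} and the boundary condition from their Theorem 5. It also improves their mixing time bound for random walk MH by a logarithmic factor. Table~\ref{tab} summarizes the results on relaxation times. All bounds count iterations; see Remark~\ref{rmk:cost} for the cost of one iteration.

\begin{table}[t]
\centering
\caption{Worst-case relaxation times of lazy chains, with $\theta=(M-1)/R$ and $\sigma=1-\sqrt\theta$.}\label{tab}
\smallskip
{\small
\begin{tabular}{llll}
\toprule
Sampler & Range & Relaxation time & Reference\\
\midrule
Clipped, $\ell=M$, $L=R$ & $R>M^2$ & $\le 8(1-M/\sqrt R)^{-3}$ & \citet{cz}\\
Best pointwise proposal & $R>M-1$ & $\Theta(\sigma^{-2}+\sigma^{-3/2}M/\sqrt R)$ & Theorem~\ref{th:point}\\
Mixture proposal & $R>M-1$ & $\le 2(1+\theta)/\sigma^2$ & Theorem~\ref{th:mix}\\
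Any chain on the graph & $R>M-1$ & $\ge 2(1+\theta)/\sigma^2$ & Theorem~\ref{th:lower}\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Organization of the paper}
Section~\ref{sec:examples} gives three working examples. Section~\ref{sec:setup} fixes the notation and states the general bound. The main results are in Section~\ref{sec:main}, and Section~\ref{sec:multi} extends the upper bounds to multimodal targets. Section~\ref{sec:discussion} discusses their scope. The proofs are in the appendix.

\section{Working examples}\label{sec:examples}
Throughout, $M\ge2$ is an integer, $b=M-1$ and $R>1$. We describe targets by unnormalized weights. The first example is the hardest one for chains in general, and the second is the hardest one for pointwise proposals.

\begin{example}[A tree]\label{ex:tree}
Let $\mathcal T_n$ be the complete $b$-ary tree of depth $n$ with root $o$, and give weight $R^{-k}$ to each vertex at level $k$. Level $k$ has total weight $(b/R)^k$. The case $R=b$ is the slow mixing example in Appendix E of \citet{cz}.
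\end{example}

\begin{example}[A bottleneck]\label{ex:neck}
Enlarge $\mathcal T_n$ by a state $v$ of weight $R$, states $y_1,\dots,y_b$ of weight $R^2$, and a state $x^*$ of weight $R^{n+3}$. Join $o$ to $v$, and join each $y_i$ to both $v$ and $x^*$. Call the result $\mathcal B_n$. Its degrees are at most $M$, and every state except $x^*$ has a neighbor at least $R$ times as probable. With $\lambda=h(R)/h(1/R)$,
\begin{equation}\label{eq:neck}
\bP_h(o,v)=\min\Big\{\frac{\lambda}{\lambda+b},\ \frac{R}{1+b\lambda}\Big\}\le\frac{\sqrt R}{b}.
\end{equation}
If $\lambda$ is small, the move to $v$ is seldom proposed. If $\lambda$ is large, it is seldom accepted, because the states $y_i$ take nearly all of the proposal probability at $v$. This suggests fixing in advance the total probability given to the better neighbors, however many there are.
\end{example}

\begin{example}[A shared gain]\label{ex:cube}
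Let $\cX=\{0,1\}^p$, with states adjacent if they differ in one coordinate, so that $M=p$. Give weight $k!/(2p)^k$ to each model with $k$ variables. Deleting a variable multiplies the probability by $2p/k$, which is only $2$ at the full model. Hence the results quoted in Section~\ref{sec:background} do not apply. However, the ratios of the $k$ possible deletions always add up to $2M$, and this will be enough.
\end{example}

\section{Theoretical setup and preliminary results}\label{sec:setup}

\subsection{Notation}
A \emph{target} is a triple $(\cX,\cN,\pi)$, where $(\cX,\cN)$ is a finite connected undirected graph without loops, $|\cX|\ge2$, $|\cN(x)|\le M$ for all $x$, and $\pi$ is a strictly positive distribution. Fix a maximizer $x^*$ of $\pi$, and write
\[
\pi_{\min}=\min_x\pi(x),\qquad u(x,y)=\frac{\pi(y)}{\pi(x)},\qquad U(x)=\{y\in\cN(x)\colon \pi(y)>\pi(x)\}.
\]
A transition matrix $\bP$ is \emph{local} if $\pi\bP=\pi$ and $\bP(x,y)=0$ for $y\notin\cN(x)\cup\{x\}$. The MH chain with proposal $\bK$ is the $\pi$-reversible chain with $\bP(x,y)=\min\{\bK(x,y),u(x,y)\bK(y,x)\}$ for $y\neq x$.

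As in \citet{cz}, all times refer to the lazy chain $\bar\bP=(\mathsf I+\bP)/2$. For reversible $\bP$, the relaxation time is
\begin{equation}\label{eq:trel}
\trel(\bP)=\frac1{\mathrm{Gap}(\bar\bP)}=\sup_f\frac{2\,\mathrm{Var}_\pi(f)}{\cE(f)},\qquad
\cE(f)=\sum_{\{x,y\}}\pi(x)\bP(x,y)(f(x)-f(y))^2,
\end{equation}
where $f$ is non-constant and the sum is over unordered pairs. Given $\epsilon\in(0,1/2)$, the mixing times are
\[
\tau_x(\bP)=\min\{t\colon\|\bar\bP^t(x,\cdot)-\pi\|_{\TV}\le\epsilon\},\qquad \tau(\bP)=\max_x\tau_x(\bP).
\]

\subsection{Unimodal conditions}
We consider two conditions on a state $x$:
\begin{align}
\max\nolimits_{y\in\cN(x)}u(x,y)&\ge R,\label{eq:max}\\
\sum\nolimits_{y\in U(x)}u(x,y)&\ge R.\label{eq:sum}
\end{align}
Let $\Cmax(M,R)$ be the class of targets in which every $x\ne x^*$ satisfies~\eqref{eq:max}. This is the unimodal condition of the earlier work. Define $\Csum(M,R)$ in the same way from~\eqref{eq:sum}. Then $\Cmax(M,R)\subset\Csum(M,R)$. Example~\ref{ex:cube} lies in $\Csum(M,2M)$, but it lies in $\Cmax(M,R)$ only for $R\le2$.

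In both classes $R$ is only a lower bound, so a tuning rule that involves $R$ may be used with any known lower bound. Unless stated otherwise we assume $R>b$, and we put
\[
\theta=\frac bR,\qquad \sigma=1-\sqrt\theta,\qquad \Lambda=\max\Big\{2,\log\frac Rb\Big\},\qquad
T_x(t)=5t\Big\{\frac{\log(1/\pi(x))}{\Lambda}+\log\frac4\epsilon\Big\}.
\]

\subsection{A general bound, and random walk MH algorithms}

\begin{definition}\label{def:asc}
Let $\alpha\in(0,1]$ and $A\subset\cX\setminus\{x^*\}$. A $\pi$-reversible chain $\bP$ is \emph{$\alpha$-ascending on $A$} if for each $x\in A$ there is a probability distribution $\bQ(x,\cdot)$ on $U(x)$ such that
\[
\bQ(x,y)\le u(x,y)/R\quad\text{and}\quad \bP(x,y)\ge\alpha\,\bQ(x,y)\qquad\text{for all }y\in U(x).
\]
\end{definition}

\begin{proposition}\label{prop}
Let $B\subset\cX\setminus\{x^*\}$, and let $\bP$ be $\alpha$-ascending on $A=\cX\setminus(B\cup\{x^*\})$. Put $t_0=2/(\alpha\sigma^2)$.
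\begin{enumerate}
\item[(i)] If $B=\emptyset$, then $\trel(\bP)\le t_0$.
\item[(ii)] If $x$ satisfies $\pi(B)\le\epsilon\,\pi(x)/\{4T_x(t_0)\}$, then $\tau_x(\bP)\le T_x(t_0)$.
\end{enumerate}
\end{proposition}
\begin{proof}See Section~\ref{app:general}.\end{proof}

\begin{remark}
Part (i) sharpens the path bounds of \citet[Lemma 3]{zs} and \citet{zc}, which also route the chain through more probable states. Those bounds require~\eqref{eq:max} and have $(1-\sqrt{M/R})^{-3}$ in place of $\sigma^{-2}$. Part (i) is a discrete Hardy inequality; see \citet{miclo} for the use of such inequalities with birth-and-death chains. The factor $1/\Lambda$ in part (ii) comes from working in $L^\Lambda(\pi)$ instead of $L^2(\pi)$.
\end{remark}

Let $\bP_0$ be the random walk MH chain, that is, $\bP_h$ with $h\equiv1$.

\begin{corollary}\label{cor:rw}
On $\Csum(M,R)$ we have $\trel(\bP_0)\le2M/\sigma^2$ and $\tau_x(\bP_0)\le T_x(2M/\sigma^2)$ for all $x$.
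\end{corollary}
\begin{proof}See Section~\ref{app:upper}.\end{proof}

Compared with Theorem 1 of \citet{cz}, the term $M\log(1/\pi_{\min})$ is divided by $\Lambda$. They obtained a gain of this kind for the clipped sampler, and showed that their drift function cannot give it for $\bP_0$.

\section{Minimax relaxation times of informed MH algorithms}\label{sec:main}

\subsection{Mixture proposals}
At each state we single out a set $G(x)\subset U(x)$ of preferred neighbors. The \emph{proportional rule} takes $G(x)=U(x)$. The \emph{greedy rule} takes $G(x)=\{g(x)\}$, where $g(x)$ is a most probable element of $U(x)$, with ties broken in a fixed way. Under both rules $G(x)=\emptyset$ if $U(x)=\emptyset$. For $a\in[1/2,1)$, define
\begin{equation}\label{eq:mixture}
\bK^{(a)}(x,y)=\begin{cases}a\,\pi(y)/\pi(G(x)),& y\in G(x),\\ (1-a)/b,& y\in\cN(x)\setminus G(x).\end{cases}
\end{equation}
These numbers add up to at most $a+(1-a)=1$ if $G(x)\ne\emptyset$, and to at most $M/(2b)\le1$ otherwise. Any remaining probability is assigned to $x$. Let $\bP^{(a)}$ be the MH chain with this proposal.

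\begin{theorem}\label{th:mix}
Let $R>M-1$ and $1/2\le a\le1/(1+\theta)$. Use the proportional rule for a target in $\Csum(M,R)$, or the greedy rule for a target in $\Cmax(M,R)$. Then, for all $x$,
\[
\trel(\bP^{(a)})\le\frac2{a\sigma^2},\qquad \tau_x(\bP^{(a)})\le T_x\Big(\frac{2}{a\sigma^2}\Big).
\]
In particular, $a=1/(1+\theta)$ gives
\begin{equation}\label{eq:tstar}
\trel(\bP^{(a)})\le t^*(M,R):=\frac{2(1+\theta)}{\sigma^2}=\frac{2(R+M-1)}{(\sqrt R-\sqrt{M-1})^2}.
\end{equation}
\end{theorem}
\begin{proof}See Section~\ref{app:upper}.\end{proof}

\begin{remark}\label{rmk:cost}
The choice $a=1/2$ needs no knowledge of $R$, and its bound is within a factor $2$ of $t^*$. For Example~\ref{ex:cube} it gives $\trel<47$ in every dimension. One iteration evaluates $\pi$ on the neighborhoods of the current and the proposed state. This takes $O(M)$ evaluations, as for the clipped sampler.
\end{remark}

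\begin{remark}
Protecting an aggressive proposal with a flat component is the defensive mixture idea of \citet{hesterberg}, and MH algorithms with mixture proposals are discussed by \citet{tierney}. It matters here that the acceptance probability is computed for the whole mixture. By~\eqref{eq:neck}, any fixed convex combination of the kernels $\bP_h$ still crosses the bottleneck with probability at most $\sqrt R/b$.
\end{remark}

\subsection{A sharp mixing time bound via the drift condition}
For the greedy rule, $\Lambda$ can be replaced by $\log R$, with an explicit leading constant. As in \citet{rt} and \citet{cz}, the drift function is a negative power of $\pi$. We take the exponent to depend on $R$ and $M$, and not on $\pi_{\min}$.

\begin{theorem}\label{th:drift}
Let $R>M-1$ and $R\ge4$. Use the greedy rule with $a=1/(1+\theta)$. For every target in $\Cmax(M,R)$, every $x$ and every $\xi\in(0,1]$,
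\[
\tau_x(\bP^{(a)})\le 2(1+\xi)\,\frac{1+\theta}{1-\theta}\,\frac{\log(1/\pi(x))}{\log R}+\frac{34}{\xi(1-\theta)^2}\log\frac{2}{\epsilon(1-\theta)}.
\]
\end{theorem}
\begin{proof}See Section~\ref{app:upper}.\end{proof}

\subsection{Lower bounds for all local chains}
The next result applies to every local chain, including one designed with full knowledge of $\pi$, as in the fastest mixing problem of \citet{bdx}. A local chain on a tree is automatically reversible.

\begin{theorem}\label{th:lower}
Let $R>M-1$, and for each $n$ let $\bP_n$ be any local chain on $\mathcal T_n$. Then
\[
\liminf_{n\to\infty}\trel(\bP_n)\ge t^*(M,R),\qquad
\liminf_{n\to\infty}\frac{\tau(\bP_n)\log R}{\log(1/\pi_{\min})}\ge2(1-\epsilon)\frac{1+\theta}{1-\theta}.
\]
Consequently, for $\mathcal C=\Cmax(M,R)$ and for $\mathcal C=\Csum(M,R)$,
\[
\sup_{\mathcal C}\ \inf_{\bP\text{ local, reversible}}\trel(\bP)=\begin{cases}t^*(M,R),&R>M-1,\\ \infty,&1<R\le M-1.\end{cases}
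\]
\end{theorem}
\begin{proof}See Section~\ref{app:lower}.\end{proof}

Thus~\eqref{eq:tstar} cannot be improved for any $M$ and $R$. Likewise, the constant $2(1+\theta)/(1-\theta)$ in Theorem~\ref{th:drift} is the smallest one that is valid for all $\epsilon$. The optimal weight $1/(1+\theta)$ has a one-dimensional precedent. For a geometric distribution with ratio $\theta$, it is the death probability of the fastest monotone birth-and-death chain of \citet[Theorem 5.1]{fk}.

\subsection{Pointwise informed proposals}
We now return to the class~\eqref{eq:Kh}. Since $R$ is only a lower bound, setting the upper clip equal to $R$ covers every $L$ allowed by \citet{cz}.

\begin{theorem}\label{th:clip}
Let $R>M-1$, $1\le\ell<R$ and $h=\mathrm{clip}(\cdot,\ell,R)$. Put $\beta_1=1+b\ell/R$, $\beta_2=b/\ell+1/R$ and $\beta=\max\{\beta_1,\beta_2\}$. On $\Cmax(M,R)$ we have, for all $x$,
\[
\trel(\bP_h)\le\min\Big\{\frac{2\beta}{\sigma^2},\ 12\max\Big(\frac{\beta_1}{\sigma^2},\frac{\beta_2}{\sigma}\Big)\Big\},\qquad
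\tau_x(\bP_h)\le T_x\Big(\frac{2\beta}{\sigma^2}\Big).
\]
\end{theorem}
\begin{proof}See Section~\ref{app:upper}.\end{proof}

\begin{remark}\label{rmk:cz}
For $\ell=M$ and $R\ge M^2$ we have $\beta\le2$ and $\theta\le1/4$. Hence the sampler of \citet{cz} satisfies
\[
\trel(\bP_h)\le16,\qquad \tau(\bP_h)\le80\Big\{\frac{\log(1/\pi_{\min})}{\log(R/M)}+\log\frac4\epsilon\Big\}.
\]
Their relaxation time bound diverges as $R\downarrow M^2$. Their Theorem 3 gives a mixing time bound with the same denominator, but only if $\log(1/\pi_{\min})\le R\log(R/M)/\{8(e-1)M^2\}$.
\end{remark}

Let $t^{\mathrm{pt}}(M,R)=\inf_h\sup_{\Cmax(M,R)}\trel(\bP_h)$, where $h$ ranges over all positive functions.

\begin{theorem}\label{th:point}
Let $R>M-1$, $\Psi=\sigma^{-2}+\sigma^{-3/2}M/\sqrt R$ and $\Phi=1+\sqrt{1+4(M-1)^2/R}$. Then
\[
\frac\Psi2\le t^{\mathrm{pt}}(M,R)\le24\Psi,\qquad \Phi\le t^{\mathrm{pt}}(M,R)\le\frac{\Phi+2\theta}{\sigma^2}.
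\]
The upper bounds are attained by clipped weights. The lower bounds hold even if $h$ may depend on the target.
\end{theorem}
\begin{proof}See Section~\ref{app:lower}.\end{proof}

The second pair of inequalities shows that $t^{\mathrm{pt}}/\Phi\to1$ whenever $R/M\to\infty$. For instance, let $R=M^c$ with $1<c<2$, and let $M\to\infty$. The best pointwise proposal then has worst-case relaxation time $(2+o(1))M^{1-c/2}$, whereas the mixture proposal achieves $2+o(1)$.

\subsection{Application to structure learning}
Consider the posterior on sparse Markov equivalence classes in Appendix G of \citet{cz}, with sample size $n$, $p$ nodes, prior parameter $\kappa$ and the add-delete-swap neighborhood. That appendix, which relies on \citet{zc}, shows that under its Assumptions (B1) to (B4), with probability tending to one, the target lies in $\Cmax(M,R)$ with
\begin{equation}\label{eq:sl}
M=O(p^{c_0+2}\log p),\qquad R=p^{c_0+3},\qquad \log(1/\pi_{\min})=O(np\kappa).
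\end{equation}
Here $c_0$ is the universal constant denoted there by $t_0$.

\begin{corollary}\label{cor:sl}
For fixed $\epsilon$ and targets in $\Cmax(M,R)$ satisfying~\eqref{eq:sl}, as $p\to\infty$,
\[
\trel(\bP^{(1/2)})\le4+o(1),\qquad \tau(\bP^{(1/2)})=O(np\kappa/\log p),\qquad \tau(\bP_0)=O(np^{c_0+3}\kappa).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:mix} and Corollary~\ref{cor:rw}, noting that $\theta\to0$ and $\Lambda\ge(1-o(1))\log p$.
\end{proof}

Corollary 4 of \citet{cz} reaches the order $np\kappa/\log p$ under a stronger sparsity prior, their Assumption (B3'), and an upper bound on $n$. Neither is needed here.

\section{Mixing times in a multimodal setting}\label{sec:multi}
We now allow the unimodal condition to fail on a set of small probability.

\begin{theorem}\label{th:multi}
Take any target and any $R>M-1$. Let $\bP$, the condition and $t_0$ be given by one row of the following table, with $a$ as in Theorem~\ref{th:mix} and $h,\beta$ as in Theorem~\ref{th:clip}.
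\begin{center}\upshape
\begin{tabular}{lcc}
\toprule
$\bP$ & Condition & $t_0$\\ \midrule
$\bP^{(a)}$, proportional rule & \eqref{eq:sum} & $2/(a\sigma^2)$\\
$\bP^{(a)}$, greedy rule & \eqref{eq:max} & $2/(a\sigma^2)$\\
$\bP_h$ & \eqref{eq:max} & $2\beta/\sigma^2$\\
$\bP_0$ & \eqref{eq:sum} & $2M/\sigma^2$\\ \bottomrule
\end{tabular}
\end{center}
Let $B$ be the set of states other than $x^*$ at which the condition fails. If $\pi(B)\le\epsilon\,\pi(x)/\{4T_x(t_0)\}$, then $\tau_x(\bP)\le T_x(t_0)$.
\end{theorem}
\begin{proof}See Section~\ref{app:upper}.\end{proof}

\begin{remark}
Theorem 5 of \citet{cz} builds on the restricted spectral gap of \citet{atchade}. It assumes a set $\cX_0\ni x$ on which $\pi$ is unimodal with $R>M^2$ and for which $\pi(\cX\setminus\cX_0)\le\epsilon^2\pi(x)^2/5$. It also assumes that $\bK_h(y,\cX\setminus\cX_0)\le1/2$ for every $y\in\cX_0$, a condition its authors describe as hard to verify. Theorem~\ref{th:multi} has no such boundary condition. In their setting $B\subset\cX\setminus\cX_0$ and $t_0\le16$, so our mass condition is linear in $\epsilon\pi(x)$ up to a logarithm. It follows from their quadratic one once $\epsilon\pi(x)$ is below an absolute constant.
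\end{remark}

\section{Discussion and concluding remarks}\label{sec:discussion}
The two thresholds have different causes. The threshold $M-1$ belongs to the target: at or below it, the mass far from the mode need not decay, and no local chain is uniformly fast. The threshold $M^2$ belongs to the proposal~\eqref{eq:Kh}. One factor $M$ is needed for a single good neighbor to stand out among bad ones, and a second pays for the reverse move from a state with many good neighbors. The mixture~\eqref{eq:mixture} needs only one.

Our lower bounds concern $\pi$-invariant chains on the given graph, so they do not cover lifted chains or importance tempering. For pointwise proposals we have matched the relaxation time, but we have not determined the minimax mixing time. Finally, the bounds are worst-case statements about iteration counts. As with other informed samplers, a gain in running time over random walk MH requires that the neighbors be evaluated cheaply or in parallel.

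\appendix
\begin{center}\LARGE Appendix\end{center}

\section{Proof of the general bound}\label{app:general}
Let $\bP$ be $\alpha$-ascending on $A$, and put $C=\cX\setminus A=B\cup\{x^*\}$. Set $\bQ(x,y)=0$ unless $x\in A$ and $y\in U(x)$, and define
\[
\theta_y=\frac1{\pi(y)}\sum_{x\in A}\pi(x)\bQ(x,y).
\]
By Definition~\ref{def:asc}, $\pi(x)\bQ(x,y)\le\pi(y)/R$, and only neighbors $x$ that are less probable than $y$ contribute. A state $y\in A$ has $U(y)\neq\emptyset$, so it has at most $b$ such neighbors. Any state has at most $M\le2b$. Therefore $\theta_y\le\theta$ on $A$ and $\theta_y\le2\theta$ on $C$. Since $\pi(A)=\sum_y\theta_y\pi(y)\le\theta\pi(A)+2\theta\pi(C)$, we get
\begin{equation}\label{eq:massC}
\pi(C)\ge\frac{1-\theta}{1+\theta}.
\end{equation}
Let $\bP_A$ be the submatrix of $\bP$ indexed by $A$, and let $\|f\|_q=(\sum_{x\in A}\pi(x)|f(x)|^q)^{1/q}$. The next lemma is proved by a variant of the classical Schur test.

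\begin{lemma}\label{lm:Lq}
For $s\in(0,1)$ and $f\colon A\to\mathbb R$,
\[
\|\bP_Af\|_{1/s}\le\{1-\alpha(1-\theta^s)(1-\theta^{1-s})\}\,\|f\|_{1/s}.
\]
\end{lemma}
\begin{proof}
By duality and positivity, it suffices to bound
\[
S=\sum_{x,y}\pi(x)\bP(x,y)F_1(x)^{1-s}F_2(y)^s
\]
for $F_1,F_2\ge0$ that vanish outside $A$ and satisfy $\pi(F_1)=\pi(F_2)=1$. Put $m(x,y)=\alpha\pi(x)\bQ(x,y)$, and define $r$ by
\[
\pi(x)\bP(x,y)=m(x,y)+m(y,x)+r(x,y).
\]
At most one of $m(x,y)$ and $m(y,x)$ is nonzero. So Definition~\ref{def:asc} and reversibility show that $r$ is symmetric and non-negative. For $x\in A$, the three terms on the right have the following sums over $y\in\cX$:
\[
\alpha\pi(x),\qquad \alpha\theta_x\pi(x),\qquad (1-\alpha-\alpha\theta_x)\pi(x).
\]
For every $c>0$, the weighted arithmetic-geometric mean inequality gives
\[
F_1(x)^{1-s}F_2(y)^s\le(1-s)\,c^sF_1(x)+s\,c^{s-1}F_2(y).
\]
Use this with $c=\theta$ for $m(x,y)$, with $c=1/\theta$ for $m(y,x)$, and with $c=1$ for $r(x,y)$. Summing over $x$ and $y$ yields
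\[
S\le(1-s)\sum_{x\in A}k_s(x)\pi(x)F_1(x)+s\sum_{y\in A}k_{1-s}(y)\pi(y)F_2(y),
\]
where $k_s(x)=1-\alpha+\alpha\theta^s+\alpha\theta_x(\theta^{-s}-1)$. As $\theta_x\le\theta<1$,
\[
k_s(x)\le1-\alpha(1-\theta^s-\theta^{1-s}+\theta)=1-\alpha(1-\theta^s)(1-\theta^{1-s}).
\]
The right side is unchanged when $s$ is replaced by $1-s$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
The lazy chain $\bar\bP$ is $(\alpha/2)$-ascending on $A$, and we apply Lemma~\ref{lm:Lq} to it.

\medskip\noindent\textit{Step 1: collapsing $C$.} We use the standard device of collapsing a set of states \citep[Chapter 2]{af}. Let $\pi_C=\pi(\cdot\mid C)$. Let $\bE$ be the kernel that fixes each state of $A$ and replaces each state of $C$ by a draw from $\pi_C$. It is an orthogonal projection in $L^2(\pi)$, so $\tilde\bP=\bE\bar\bP\bE$ is $\pi$-reversible and positive semidefinite.

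If $\pi(f1_C)=0$, then $\bE f=f1_A$, and Lemma~\ref{lm:Lq} with $s=1/2$ gives
\[
\langle f,\tilde\bP f\rangle_\pi=\langle f1_A,\bar\bP(f1_A)\rangle_\pi\le(1-1/t_0)\,\pi(f^2).
\]
These functions form a subspace of codimension one. By the Courant-Fischer theorem, the second largest eigenvalue of $\tilde\bP$ is at most $1-1/t_0$. If $B=\emptyset$, then $\tilde\bP=\bar\bP$, which proves (i).

Let $H$ be the hitting time of $C$. It has the same law under $\tilde\bP$ and $\bar\bP$, because $\tilde\bP_A=\bar\bP_A$. Started in $A$, the chain $\tilde\bP$ enters $C$ with law $\pi_C$, independently of $H$. For $x\in C$ we have $\tilde\bP(x,\cdot)=\pi_C\tilde\bP$. The density of $\pi_C$ with respect to $\pi$ has variance at most $1/\pi(C)$. Hence the Markov property, the eigenvalue bound and the Cauchy-Schwarz inequality give, for all $x$ and integers $t_1,t_2\ge1$,
\begin{equation}\label{eq:two}
\|\tilde\bP^{t_1+t_2}(x,\cdot)-\pi\|_{\TV}\le\mathbb P_x(H>t_1)+\tfrac12\pi(C)^{-1/2}e^{-t_2/t_0}.
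\end{equation}

\noindent\textit{Step 2: mixing of $\tilde\bP$.} Let $s=1/\Lambda$. We claim that
\begin{equation}\label{eq:claims}
(1-\theta^s)(1-\theta^{1-s})\ge\sigma^2/3,\qquad \tfrac12\pi(C)^{-1/2}\le\pi(x)^{-s}.
\end{equation}
If $\Lambda=2$, the product equals $\sigma^2$, and $\pi(C)\ge\pi(x^*)\ge\pi(x)$. If $\Lambda>2$, then $\theta^{1-s}\le\theta^s=1/e$, so the product exceeds $1/3$. In that case $\theta<e^{-2}$, and $\pi(C)\ge1/4$ by~\eqref{eq:massC}. This proves~\eqref{eq:claims}.

For $x\in A$, Lemma~\ref{lm:Lq} now gives
\[
\mathbb P_x(H>t)=(\bar\bP_A^t1)(x)\le\pi(x)^{-s}\|\bar\bP_A^t1\|_{1/s}\le\pi(x)^{-s}e^{-t/(3t_0)}.
\]
For $x\in C$ this probability is zero. Put $J=s\log(1/\pi(x))+\log(4/\epsilon)$, $t_1=\lceil3t_0J\rceil$ and $t_2=\lceil t_0J\rceil$. Each term on the right of~\eqref{eq:two} is then at most $\epsilon/4$. Since $t_0\ge2$ and $J\ge1$, the total time $t=t_1+t_2$ satisfies $t\le5t_0J=T_x(t_0)$.

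\medskip\noindent\textit{Step 3: comparison with $\bar\bP$.} Let $\nu$ be a distribution with $\nu\le\pi/\pi(x)$. The distributions $\nu\bE$ and $\nu\bar\bP$ satisfy the same inequality, as both kernels preserve $\pi$. By taking complements, the total variation distance is a maximum over sets $D$ that do not contain $x^*$. Since $\nu$ and $\nu\bE$ agree on $A$, for such a set
\[
|\nu(D)-\nu\bE(D)|=|\nu(D\cap B)-\nu\bE(D\cap B)|\le\pi(B)/\pi(x).
\]
The identity $\nu\bar\bP-\nu\tilde\bP=(\nu\bar\bP-\nu\bar\bP\bE)+(\nu-\nu\bE)\bar\bP\bE$ therefore gives $\|\nu\bar\bP-\nu\tilde\bP\|_{\TV}\le2\pi(B)/\pi(x)$. Apply this to $\nu=\bar\bP^i(x,\cdot)$ in the telescoping sum $\bar\bP^t-\tilde\bP^t=\sum_{i=0}^{t-1}\bar\bP^i(\bar\bP-\tilde\bP)\tilde\bP^{t-1-i}$. We obtain
\[
\|\bar\bP^t(x,\cdot)-\tilde\bP^t(x,\cdot)\|_{\TV}\le2t\,\pi(B)/\pi(x)\le\epsilon/2.
\]
Together with Step 2, this proves (ii).
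\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}
In each proof below, $A$ is the set of states $x\ne x^*$ that satisfy the relevant condition, \eqref{eq:max} or~\eqref{eq:sum}. We verify the ascending property without any assumption on the other states. For unimodal targets, $A=\cX\setminus\{x^*\}$.

\begin{proof}[Proof of Corollary~\ref{cor:rw}]
For $x\in A$ and $y\in U(x)$, let $\bQ(x,y)=\pi(y)/\pi(U(x))$. By~\eqref{eq:sum}, $\bQ(x,y)\le u(x,y)/R$. Also $\bP_0(x,y)\ge1/M\ge\bQ(x,y)/M$. So $\bP_0$ is $(1/M)$-ascending on $A$, and Proposition~\ref{prop} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mix}]
Under either rule, $\pi(G(x))\ge R\pi(x)$ for $x\in A$. So the distribution $\bQ(x,y)=\pi(y)/\pi(G(x))$ on $G(x)$ satisfies $\bQ(x,y)\le u(x,y)/R$. If $y\in G(x)$, then $x\notin G(y)$, and hence
\[
u(x,y)\bK^{(a)}(y,x)=u(x,y)\frac{1-a}{b}\ge\frac{1-a}{\theta}\,\bQ(x,y)\ge a\,\bQ(x,y)=\bK^{(a)}(x,y),
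\]
where we used $a\le1/(1+\theta)$. Every proposal in $G(x)$ is thus accepted, and $\bP^{(a)}(x,y)=a\bQ(x,y)$ for $y\in G(x)$. So $\bP^{(a)}$ is $a$-ascending on $A$, and Proposition~\ref{prop} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:drift}]
Write $\bP=\bP^{(a)}$ and $\bK=\bK^{(a)}$, and note that $(1-a)/b=a/R$. Put $\delta=1-\theta$, $w=\xi/2$ and $z=1+\delta w$, and define $s$ by $R^s=z$. Since $1<z\le3/2$ and $R\ge4$, we have $0<s<1/2$. Let $V(x)=\{\pi(x^*)/\pi(x)\}^s\ge1$.

The function $\varphi(v)=(v^s-1)/v$ has derivative $v^{-2}\{1-(1-s)v^s\}$. By convexity, $4^{-s}\le1-s$ on $[0,1/2]$, so $\varphi$ is non-increasing on $[4,\infty)$. It follows that
\begin{equation}\label{eq:phi}
\varphi(v)\le(z-1)/R\ \text{ for }v\ge R,\qquad \varphi(v)\le4^s-1\le z-1\ \text{ for }v\ge1.
\end{equation}
Fix $x\ne x^*$, and consider the terms of
\[
\frac{(\bP V)(x)}{V(x)}-1=\sum_{y\in\cN(x)}\bP(x,y)\{u(y,x)^s-1\}.
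\]
We have shown that $\bP(x,g(x))=a$, so the term $y=g(x)$ is at most $-a(1-1/z)$. Of the other terms, which number at most $b$, only those with $v=u(y,x)>1$ are positive. Such a term is at most $\bK(y,x)\varphi(v)$, because $\bP(x,y)\le\bK(y,x)/v$. If $g(y)=x$, then $\bK(y,x)=a$ and $v\ge R$. Otherwise $\bK(y,x)=a/R$. In both cases~\eqref{eq:phi} bounds the term by $a(z-1)/R$. The whole sum is therefore at most $-a(1-1/z)(1-\theta z)$. Hence $\bar\bP V\le(1-\eta)V$ on $\cX\setminus\{x^*\}$, where
\[
\eta=\frac a2\Big(1-\frac1z\Big)(1-\theta z)=\frac{a\delta^2w}{2}\cdot\frac{1-\theta w}{1+\delta w}\ge\frac{a\delta^2w}{2(1+\xi)}.
\]
The last step uses $(1+\delta w)/(1-\theta w)=1+w/(1-\theta w)\le1+2w$.

Let $H$ be the hitting time of $x^*$, and let $d=\log(1/\pi(x))/\log R$. Iterating the drift inequality gives $\mathbb P_x(H>t)\le V(x)e^{-\eta t}$, and $\log V(x)\le d\log z\le d\delta w$. So $\mathbb P_x(H>t_1)\le\epsilon/2$ for
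\[
t_1=\Big\lceil\frac{2(1+\xi)d}{a\delta}+\frac{16}{\xi\delta^2}\log\frac2\epsilon\Big\rceil.
\]
Now use~\eqref{eq:two} with $C=\{x^*\}$. Since $\delta\le2\sigma$, we have $t_0\le16/\delta^2$, and~\eqref{eq:massC} gives $\pi(C)\ge\delta/2$. So the second term of~\eqref{eq:two} is at most $\epsilon/2$ for $t_2=\lceil16\delta^{-2}\log\{2/(\epsilon\delta)\}\rceil$. Adding $t_1$ and $t_2$, and using $\log\{2/(\epsilon\delta)\}>1$ to absorb the rounding, gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clip}]
For $x\in A$, let $Z^+(x)$ be the sum of $h(u(x,y))$ over the neighbors $y$ with $u(x,y)>\ell$. For these neighbors, which lie in $U(x)$ because $\ell\ge1$, put $\bQ(x,y)=h(u(x,y))/Z^+(x)$. They satisfy $h(u(x,y))\le u(x,y)$, so~\eqref{eq:max} gives
\begin{equation}\label{eq:Z}
Z^+(x)\ge R,\qquad Z_h(x)\le Z^+(x)+b\ell\le\beta_1Z^+(x),\qquad \bQ(x,y)\le\frac{u(x,y)}{Z^+(x)}\le\frac{u(x,y)}R.
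\end{equation}
If $\bQ(x,y)>0$, then $h(u(y,x))=\ell$, and therefore
\begin{equation}\label{eq:QP}
\frac{\bQ(x,y)}{\bP_h(x,y)}=\max\Big\{\frac{Z_h(x)}{Z^+(x)},\ \frac{\bQ(x,y)Z_h(y)}{u(x,y)\,\ell}\Big\}\le\max\Big\{\beta_1,\frac{Z_h(y)}{\ell R}\Big\}\le\beta.
\end{equation}
The last step uses $Z_h(y)\le\ell+bR$. So $\bP_h$ is $(1/\beta)$-ascending on $A$. Proposition~\ref{prop} gives $\trel(\bP_h)\le2\beta/\sigma^2$ and the bound on $\tau_x$.

It remains to prove the second bound on $\trel$, where $A=\cX\setminus\{x^*\}$. Call $x\in A$ \emph{light} if $Z^+(x)<2R$, and \emph{heavy} otherwise. Let $\omega(x)=1$ for light states and $\omega(x)=2$ for heavy ones. By~\eqref{eq:Z}, $\omega(x)\bQ(x,y)\le u(x,y)/R$. Each $y\in A$ has at most $b$ less probable neighbors, so
\begin{equation}\label{eq:load}
\sum_{x\in A}\pi(x)\omega(x)\bQ(x,y)\le\theta\pi(y),\qquad y\in A.
\end{equation}
Let $c_y=1/\sigma$ if $y$ is light, and $c_y=3$ if $y$ is heavy or $y=x^*$. For any $f$ with $f(x^*)=0$,
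\[
f(x)^2\le\frac{c_y}{c_y-1}f(y)^2+c_y(f(x)-f(y))^2.
\]
Multiply by $\pi(x)\omega(x)\bQ(x,y)$, sum over $x\in A$ and $y\in\cX$, and use~\eqref{eq:load}. This gives
\[
\sum_{y\in A}\Big\{\omega(y)-\frac{\theta c_y}{c_y-1}\Big\}\pi(y)f(y)^2\le2\sum_{x,y}c_y\,\pi(x)\bQ(x,y)(f(x)-f(y))^2.
\]
The term in braces equals $\sigma$ for light $y$, and $2-3\theta/2\ge\sigma$ for heavy $y$. So the left side is at least $\sigma\mathrm{Var}_\pi(f)$.

If $y$ is light, then $Z_h(y)\le2R+b\ell$, and the middle bound in~\eqref{eq:QP} gives $\bQ(x,y)\le2\beta_1\bP_h(x,y)$. For other $y$ we have $\bQ(x,y)\le\beta\bP_h(x,y)$. Each unordered pair contributes at most once to the right side, which is thus at most $6\max\{\beta_1/\sigma,\beta_2\}\cE(f)$. Adding a constant to $f$ changes neither $\mathrm{Var}_\pi(f)$ nor $\cE(f)$, so~\eqref{eq:trel} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:multi}]
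The proofs above show that the four chains are $\alpha$-ascending on $\cX\setminus(B\cup\{x^*\})$, with $\alpha=a$, $a$, $1/\beta$ and $1/M$, respectively. Apply Proposition~\ref{prop}(ii).
\end{proof}

\section{Proofs of the minimax results}\label{app:lower}
Let $W\ge1$ denote the total weight of the target, $\mathcal T_n$ or $\mathcal B_n$, and let $\delta=1-\theta$. We use a radial test function, as in the proof of the Alon-Boppana bound \citep{nilli}. Let $f_n=\theta^{-k/2}$ on level $k$ of the tree, and $f_n=0$ outside the tree. Level $k$ has weight $\theta^k$, so $W\pi(f_n^2)=n+1$ and $W\pi(f_n)\le1/\sigma$. Hence
\begin{equation}\label{eq:var}
W\,\mathrm{Var}_\pi(f_n)\ge n+1-\sigma^{-2}.
\end{equation}
For a reversible chain and $1\le k\le n$, let $q_k$ be the probability of moving to the parent, averaged over the vertices of level $k$. The squared increment of $f_n$ between levels $k$ and $k-1$ is $\theta^{-k}\sigma^2$. So the edges of the tree contribute $\sigma^2\sum_{k=1}^nq_k$ to $W\cE(f_n)$.

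\begin{proof}[Proof of Theorem~\ref{th:lower}]
Deleting an edge disconnects $\mathcal T_n$, so the stationary flows in the two directions of each edge are equal. Thus $\bP_n$ is reversible. Put $q_0=q_{n+1}=0$. The flow out of level $k$ has weight $\theta^kq_k+\theta^{k+1}q_{k+1}$, which cannot exceed $\theta^k$. Summing $q_k+\theta q_{k+1}\le1$ over $0\le k\le n$ gives
\begin{equation}\label{eq:budget}
\sum_{k=1}^nq_k\le\frac{n+1}{1+\theta}.
\end{equation}
By~\eqref{eq:trel}, \eqref{eq:var} and~\eqref{eq:budget},
\[
\trel(\bP_n)\ge\frac{2(1+\theta)}{\sigma^2}\cdot\frac{n+1-\sigma^{-2}}{n+1},
\]
which proves the first claim. Since $\mathcal T_n\in\Cmax(M,R)\subset\Csum(M,R)$, this and Theorem~\ref{th:mix} give the minimax value for $R>b$. If $1<R\le b$, both classes contain $\Cmax(M,R')$ for every $R'>b$, and $t^*(M,R')\to\infty$ as $R'\downarrow b$.

For the mixing time we may assume that $t=\tau(\bP_n)$ is finite, so that $\bP_n$ is irreducible. Fix $j$ with $\epsilon+\theta^{j+1}<1$, and let $n>2j$. Let $H_j$ be the first time the lazy chain is at a level at most $j$. The deeper levels have probability at most $\theta^{j+1}$ under $\pi$. So $\mathbb P_x(H_j>t)\le\epsilon+\theta^{j+1}$ for every $x$, and by the Markov property
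\begin{equation}\label{eq:hit}
\max_x\mathbb E_xH_j\le\frac{t}{1-\epsilon-\theta^{j+1}}.
\end{equation}

Let $y$ be a vertex at level $k\ge1$, with parent $y'$ and subtree $D$. Let $\psi(x)$ be the mean time for the lazy chain to reach $y'$ from $x$. Then $(\mathsf I-\bar\bP)\psi=1$ on $D$. Multiply by $\pi$ and sum over $D$. The edges inside $D$ cancel by reversibility, which leaves the standard formula
\[
\psi(y)=\frac{2\pi(D)}{\pi(y)\bP_n(y,y')}=\frac{2(1-\theta^{n-k+1})}{\delta\,\bP_n(y,y')}.
\]
Start the chain at a uniformly chosen leaf. Its ancestor at each level is uniform on that level, and $H_j$ is the sum of the passage times from the ancestors at levels $n,\dots,j+1$ to their parents. Keep only the levels $j<k\le n-j$. By Jensen's inequality, the Cauchy-Schwarz inequality and~\eqref{eq:budget},
\[
\max_x\mathbb E_xH_j\ge\frac{2(1-\theta^{j+1})}{\delta}\sum_{k=j+1}^{n-j}\frac1{q_k}\ge\frac{2(1-\theta^{j+1})(1+\theta)}{\delta}\cdot\frac{(n-2j)^2}{n+1}.
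\]
Combine this with~\eqref{eq:hit} and $\log(1/\pi_{\min})=n\log R+O(1)$. Letting $n\to\infty$ and then $j\to\infty$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:point}]
\textit{Lower bounds.} Take the target $\mathcal B_n\in\Cmax(M,R)$, any $h$, and $\lambda=h(R)/h(1/R)$. For $1\le k<n$, a vertex at level $k$ proposes its parent with probability $\lambda/(\lambda+b)$. The edges to the leaves and the edge $\{o,v\}$ together contribute at most $2$ to $W\cE(f_n)$. Thus
\[
W\cE(f_n)\le\frac{n\sigma^2\lambda}{\lambda+b}+2.
\]
As a second test function, take the indicator $\chi$ of the tree. By~\eqref{eq:neck}, $W\cE(\chi)=\bP_h(o,v)\le R/(b\lambda)$. The weight of the tree tends to $1/\delta$ and $W\to\infty$, so $W\mathrm{Var}_\pi(\chi)\to1/\delta$. Using both functions in~\eqref{eq:trel}, together with~\eqref{eq:var}, we obtain
\[
\frac{2}{\trel(\bP_h)}\le\frac1{t_\lambda}+o(1),\qquad t_\lambda=\max\Big\{\frac{1+b/\lambda}{\sigma^2},\ \frac{b\lambda}{\delta R}\Big\}.
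\]
Since $t_\lambda\ge1$, the error term tends to zero uniformly in $h$ as $n\to\infty$. So it suffices to show that $2t_\lambda\ge\max\{\Psi/2,\Phi\}$ for every $\lambda>0$.

Clearly $t_\lambda\ge\sigma^{-2}$. Multiplying the two terms of the maximum, and using $\delta\le2\sigma$ and $b\ge M/2$, gives
\[
t_\lambda^2\ge\frac{b^2}{\sigma^2\delta R}\ge\frac{M^2}{8\sigma^3R}.
\]
Hence $\Psi\le(1+\sqrt8)t_\lambda\le4t_\lambda$. Next, $t_\lambda-1\ge b/\lambda$ and $t_\lambda\ge b\lambda/R$. So $t_\lambda(t_\lambda-1)\ge b^2/R$, which means that $2t_\lambda\ge\Phi$.

\medskip\noindent\textit{Upper bounds.} Apply Theorem~\ref{th:clip} with $\ell=\max\{1,\sqrt{\sigma R}\}<R$. Then $\beta_1\le2+b\sqrt{\sigma/R}$ and $\beta_2\le M/\ell\le M/\sqrt{\sigma R}$. Thus $\beta_1/\sigma^2\le2\Psi$ and $\beta_2/\sigma\le\Psi$, and $\trel(\bP_h)\le24\Psi$.

Finally, let $t=\Phi/2$, so that $t(t-1)=b^2/R$, and take $\ell=\max\{1,b/t\}<R$. Then $\beta_1=\max\{1+\theta,t\}$ and $\beta_2\le t+1/R$. So $\beta\le t+\theta$, and Theorem~\ref{th:clip} gives $\trel(\bP_h)\le(\Phi+2\theta)/\sigma^2$.
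\end{proof}

\end{document}
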